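# Learning Nested Histograms of Unknown Structure in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning high-dimensional histograms that exploit independence. A *nested histogram* is built from uniform distributions on intervals by two operations, applied in any order and to any depth: partitioning a box into boxes, and taking a product over disjoint groups of coordinates. This family contains ordinary histograms, cutset networks, and graphical models of small treewidth. We show that a $d$-dimensional nested histogram with $s$ nodes can be learned to $\ell_1$-error $\epsilon$, from samples alone, in time $\exp(\mathrm{polylog}(sd/\epsilon))$. The algorithm is given neither the tree, nor the boxes, nor the groups, and it needs no assumption on the strength of dependencies. It also handles arbitrary univariate distributions at the leaves. Quasi-polynomial time is necessary for statistical query algorithms. To our knowledge, no subexponential-time algorithm was previously known, even on $\{0,1\}^d$.

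## 1 Introduction

In density estimation we receive independent samples from an unknown distribution and must construct an approximation to it. Histograms are among the oldest models for this task. A $k$-histogram is a density that is constant on each of $k$ axis-aligned boxes partitioning the domain. Diakonikolas, Li and Schmidt [DLS18] study how to learn them in fixed dimension, and leave open the complexity of the problem as the dimension $d$ grows.

High dimension creates two difficulties.

- *Computation.* The running time in [DLS18] is exponential in $d$.
- *Representation.* Simple distributions need exponentially many boxes. An example is $d/2$ independent pairs of equal random bits.

The usual response to the second difficulty is to let the model declare that, inside a given box, some groups of coordinates are independent. Each group is then modelled separately. This idea underlies dependency-based synopses in databases [DGR01], and AND/OR trees [DM07] and cutset networks [RKG14] in machine learning. It makes the first difficulty worse, because the groups are unknown and change from box to box. In practice they are found by heuristics that alternate between splitting the data and testing for independence [GD13, RKG14].

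### 1.1 Our Results: Learning Nested Histograms

A *nested model* is a tree with two kinds of internal nodes. A partition node divides its box into smaller boxes and gives each a weight. A product node divides its coordinates into independent groups. The leaves are univariate distributions, and when they are all uniform we speak of a *nested histogram*. We consider the following question:

> *Can a nested histogram be learned efficiently when nothing about its structure is known?*

Our main result is a quasi-polynomial time algorithm.

**Theorem 1** (informal, see Theorem 13). *Let $f$ be a nested model with at most $s$ nodes on $[m]^d$ or $[0,1]^d$. There is an algorithm that, given samples from $f$, runs in time $\exp(\mathrm{polylog}(sd/\epsilon))$ and with high probability outputs a nested histogram $h$ with*
$$\|f-h\|_1\le 2\cdot\mathrm{OPT}_s+\epsilon .$$
*Here $\mathrm{OPT}_s$ is the $\ell_1$-distance from $f$ to the nested histograms with at most $s$ nodes. In particular, if $f$ is such a histogram, the error is at most $\epsilon$.*

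We make three remarks. First, the running time depends neither on the depth of the tree nor on $m$, and partition nodes may use arbitrary, non-hierarchical partitions.

Second, one algorithm covers several families. A $k$-histogram has $O(kd)$ nodes. By repeatedly conditioning on balanced separators, a binary graphical model of treewidth $w$ has $d^{O(w)}$ nodes. In the same way, a binary cutset network with $k$ tree-structured leaves has $O(kd^2)$ nodes. The term $\mathrm{OPT}_s$ accommodates leaves such as Gaussians.

Third, the theorem has limits. It is agnostic about the shape of the leaves, but the independences must hold up to a quasi-polynomially small error. The number of samples and the size of the output are quasi-polynomial. Thus it does not replace the guarantees sought in [DLS18] for fixed $d$.

Standard parity arguments show that a polynomial bound is unlikely, and that the family cannot be enlarged in the two most obvious ways.

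**Proposition 2** (informal, see Appendix B). *Learning nested histograms with $\mathrm{poly}(d)$ nodes has statistical query complexity $d^{\Omega(\log d)}$. The complexity becomes $2^{\Omega(d)}$ if subtrees may be shared, or if the children of a partition node need only have disjoint supports.*

### 1.2 Our Techniques and Comparison to Prior Work

Structure learning with guarantees is known for trees [CL68] and for bounded treewidth [NB04, CG07], where one graph describes the independences everywhere. Flat mixtures of $k$ product distributions on the cube can be learned in time $(d/\epsilon)^{\mathrm{poly}(k)}$ [FOS08, CM19]. For subcubes the time improves to $k^{O(k^3)}d^{O(\log k)}\mathrm{poly}(1/\epsilon)$ [CM19]. Decision tree distributions are learned from conditional samples in [BLMT23]. For sum-product networks with a *given* structure, [AA20, LC26] bound the sample complexity. None of these works finds an unknown alternation of partitions and products.

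Our starting point is the decision tree learner of Ehrenfeucht and Haussler [EH89] (see also [Blu92]). It repeatedly peels off a half-space on which the target has smaller *rank*. We extend rank so that a product costs only as much as its hardest factor. Then nested models of every depth have polylogarithmic rank. Two obstacles remain.

The first is that peeling must recognize success. With labels one checks consistency, but identity testing for a general high-dimensional density needs exponentially many samples. As in [DLS18], we work with a distance defined by boxes and with cuts taken from the sample. We show that this distance controls $\ell_1$-distance between nested histograms, and that it can be *certified* by checking quasi-polynomially many boxes. The reason is that leaving a box is essentially a DNF formula in the random choices of the hypothesis, so Bazzi's theorem [Baz09] applies. Using bounded independence as a certificate is an idea from testable learning [RV23, GKK23].

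The second obstacle is finding the independent groups. A dependence may be visible only through a long conjunction that has not yet been learned. If we miss it and recurse on a marginal, we leave the family: a marginal of a small nested model can be a long noisy parity.

We therefore never recurse on a marginal. Every recursive call sees all $d$ coordinates and returns models for those it can explain. To model a tentative group, we peel in *every* direction, including directions outside the group. If an outside direction helps, then either the resulting model fits the whole remaining box, or we have found a dependence and can enlarge the group. We prove that groups never cross a true independence, and that peeling never gets stuck inside a factor of low rank.

## 2 Preliminaries

The domain is $D=[m]^d$ or $[0,1]^d$. A *box* with scope $A\subseteq[d]$ is a product of intervals, one for each $i\in A$, with open or closed ends. We identify it with its cylinder in $D$. A *half-space* is $\{x_i\le a\}$, $\{x_i<a\}$, the complement of one of these, or $D$.

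We write $R_A$ for a projection, $f_A$ for a marginal, and $f|R$ for a conditional distribution. The norm $\|\cdot\|_1$ is twice the total variation distance, and the uniform distribution on a point is a point mass. Logarithms are binary, and arithmetic has unit cost. The *box distance* is
$$\|f-g\|_\square=\sup_{C\text{ a box}}|f(C)-g(C)| .$$

A set $K$ of coordinates is a *factor* of $f$ if $f=f_K\otimes f_{K^c}$. In that case, for every box $T$ with $f(T)>0$,
$$K\text{ is a factor of }f|T\qquad\text{and}\qquad (f|T)_K=f_K|T_K. \tag{1}$$
A set *crosses* $K$ if it meets both $K$ and $K^c$.

A *grid* divides each axis into intervals. The *flattening* $\bar f$ of $f$ over a grid spreads the mass of each grid box uniformly over that box.

The *$\zeta$-cells* of a finitely supported distribution on an interval are its $\zeta,2\zeta,\dots$ quantiles, taken as single points, and the subintervals left when these are removed. There are at most $3/\zeta$ cells. Every cell that is not a point has mass at most $\zeta$.

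### 2.1 Nested Histograms

**Definition 3.** A *nested model* on a box $R$ with scope $A$ is one of the following.

- A *leaf*: $|A|=1$, and the model is any distribution on $R$.
- A *product node* $\bigotimes_j h_j$, where the sets $A_j$ partition $A$ and $h_j$ is a nested model on $R_{A_j}$.
- A *partition node* $\sum_j w_jh_j$, where nonempty boxes $R_j$ partition $R$, $w$ is a probability vector, and $h_j$ is a nested model on $R_j$. A child with $w_j=0$ is a *null leaf* and carries no distribution.

The *size* is the number of nodes. The *arity* is the largest number of children of a partition node. A *nested histogram* is a nested model whose non-null leaves are uniform.

For a node $v$, let $C_v$ be the intersection of the boxes on the path from the root to $v$. A point *reaches* $v$ if it lies in $C_v$.

Conditioning on a box $T$ of positive mass gives a nested model with no more leaves than before. We intersect all boxes with $T$, delete empty children, reweight, and replace children of weight zero by null leaves.

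### 2.2 Rank

**Definition 4.** Fix a finite set $\Lambda$ of half-spaces with $D\in\Lambda$. A distribution has *rank $0$* if its coordinates are independent.

For $\ell\ge1$, a distribution $f$ is an *$\ell$-list* if the following holds. For every box $W$ with $f(W)>0$ there is $H\in\Lambda$, constraining no coordinate outside the scope of $f$, such that $f(W\cap H)>0$ and $f|(W\cap H)$ has rank at most $\ell-1$.

A distribution has *rank at most $\ell$* if it is a product of $\ell$-lists.

Directly from the definition, rank at most $\ell$ is preserved by products and by conditioning on boxes. Taking $H=D$ shows that it implies rank at most $\ell+1$. We prove the next lemma in Appendix A.1.

**Lemma 5.** *A nested model of size at most $s$ and arity at most $k$, where $k\ge2$, has rank at most $\lceil(2\log k+1)\ln s\rceil$ with respect to some $\Lambda$ with $|\Lambda|\le4sd+1$.*

### 2.3 VC Theory and Bounded Independence

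We use three known results.

**(F1)** [DL01] Boxes have VC dimension at most $2d$. Hence the empirical distribution $\hat f$ of $O((d+\log(1/\delta))/\xi^2)$ samples satisfies $\|\hat f-f\|_\square\le\xi$ with probability $1-\delta$.

**(F2)** [Baz09] There is a constant $c$ with the following property. If $t\ge c\log^2(Q/\zeta)$, then the acceptance probability of a $Q$-term DNF under any $t$-wise uniform distribution is within $\zeta$ of its value under the uniform distribution.

**(F3)** [AGM03] Suppose that, under a distribution on $p$ bits, every nonempty parity of at most $t$ bits has bias at most $\eta$. Then the distribution is within total variation distance $p^t\eta$ of a $t$-wise uniform one.

## 3 Learning Nested Histograms in $\ell_1$-Distance

Fix $2\le k\le s$ and $\epsilon\in(0,1)$, and put $N=sd/\epsilon$. The first group of parameters controls the shape of the hypothesis:
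$$r=\lceil(2\log k+1)\ln s\rceil,\qquad L=4sd+1,\qquad J=2d(L+1),\qquad S=(4dJ)^{r+1}.$$
The second controls accuracy:
$$\gamma=\frac{\epsilon}{16sd},\qquad M=\frac3\gamma+2S,\qquad \beta=\frac{(\epsilon/16)^4}{(dS(M+4S))^2},\qquad \zeta=\frac{\beta}{2d+4}.$$
The third controls the tests:
$$E=\frac{4S}\zeta,\qquad b=\Big\lceil\log\frac{2E}\zeta\Big\rceil,\qquad t=\Big\lceil c\log^2\frac{E(2b)^{r+1}}\zeta\Big\rceil,\qquad \Gamma=(2E^2b)^{t+1}.$$
Finally, let $\tau_\ell=(3d)^\ell(J+2)\theta$, where $\theta$ is chosen so that $2d\tau_r\Gamma=\zeta$. Then
$$S,\ E,\ 1/\zeta\le N^{O(r)},\qquad t=O(r^2\log^2N),\qquad \log(1/\theta)=O(r^3\log^3N).$$

### 3.1 Certifying the Box Distance

Let $h$ be a nested model with finitely supported leaves. Its *events* are the boxes $C_v$, together with the boxes $C_v\cap\{x_i\in I\}$, where $v$ is a non-null leaf on coordinate $i$ and $I$ is one of its $\zeta$-cells. A *test box* is an intersection of at most $t$ events. Define
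$$\mathrm{err}(g,h)=\max_{C\text{ a test box of }h}|g(C)-h(C)| .$$
If $h$ has size at most $S$, it has at most $E$ events, so we can compute this quantity by enumeration.

**Lemma 6.** *Let $h$ be such a model on $D$, of size at most $S$, with at most $r$ partition nodes on each root-to-leaf path. For every distribution $g$ on $D$,*
$$\|g-h\|_\square\le(2d+2)\zeta+\Gamma\cdot\mathrm{err}(g,h).$$

When both distributions are nested models, the box distance controls much more.

**Lemma 7.** *Let $f,h$ be nested models on $D$ of size at most $S$, with $\|f-h\|_\square\le\beta$. Over any grid with at most $M$ intervals per axis, $\|\bar f-\bar h\|_1\le\epsilon/2$.*

The proofs are in Appendices A.2 and A.3.

### 3.2 The Greedy Peeling Algorithm

Let $\hat f$ be the empirical distribution. The procedure $\mathrm{Learn}(R,\ell)$ receives a box $R$ with scope $[d]$ and $\hat f(R)\ge\theta^{r-\ell}$. Within a call we write $g=\hat f|R$.

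The output is a *family*: a set of pairs $(A,h_A)$, where the sets $A$ are disjoint and $h_A$ is a nested model on $R_A$. A family $\mathcal F$ *covers* every subset of the union of its sets. We write $h_{\mathcal F}=\bigotimes h_A$.

A *violation* is an inclusion-minimal nonempty subfamily $\mathcal V$, with at most $t$ members, such that
$$\mathrm{err}(g,h_{\mathcal V})>(2|\mathcal V|-1)\tau_\ell .$$

---

**Algorithm 1: $\mathrm{Learn}(R,\ell)$**

If $\ell=0$, form the family $\{(\{i\},g_{\{i\}}):i\in[d]\}$. Delete every member that belongs to a violation, and return the rest.

If $\ell\ge1$, let $\Pi$ be the partition of $[d]$ into singletons, and proceed as follows.

1. Run $\mathrm{Peel}(R,\ell,A)$ for every $A\in\Pi$. Each run returns a model, a request $\mathrm{Merge}(A')$ with $A'\supsetneq A$, or $\mathrm{Stuck}$.
2. If some run returned $\mathrm{Merge}(A')$, unite the parts that meet $A'$ and go to step 1.
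3. Let $\mathcal F$ be the family of returned models. If it has a violation, unite the parts in that violation and go to step 1.
4. Return $\mathcal F$.

---

Within $\mathrm{Peel}(R,\ell,A)$, a box $T\subseteq R$ is *light* if $g(T)\le\theta$. It is *solved* if it is not light and $\mathrm{Learn}(T,\ell-1)$ covers $A$. It is *good* if it is light or solved.

A *direction* is a coordinate together with a side. We describe a step for the left side of coordinate $i$; the right side is symmetric.

---

**Algorithm 2: $\mathrm{Peel}(R,\ell,A)$**

Set $W=R$. Perform $L+1$ rounds, each with one step in each of the $2d$ directions. A step is as follows.

1. *Choose a slab.* If $W$ is good, set $T=W$.

   Otherwise, let $a_1<\dots<a_p$ be the distinct $i$-th coordinates of the samples in $W$, and put $a_0=-\infty$, $a_{p+1}=+\infty$. Let $T_j=W\cap\{x_i\le a_j\}$. Since $T_0$ is good and $T_{p+1}$ is not, bisection finds $j$ with $T_j$ good and $T_{j+1}$ not good. Set $T=T_j$ and $W'=W\cap\{x_i\ge a_{j+1}\}$.

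2. *If $T$ is solved:*
   - (a) Take the members of $\mathrm{Learn}(T,\ell-1)$ whose sets meet $A$. Let $A'$ be the union of these sets, and $h_T$ the product of their models. If $A'\ne A$, return $\mathrm{Merge}(A')$.
   - (b) If $T\ne W$ and $i\notin A$, test whether $\mathrm{err}(\hat f|W,h_T)\le2d\tau_{\ell-1}+2\theta$. If so, replace $T$ by $W$, retaining the model $h_T$. If not, return $\mathrm{Merge}(A\cup\{i\})$.
   - (c) Keep the pair $(T,h_T)$.

3. If $T=W$, return the model described below. Otherwise set $W=W'$.

If all $J$ steps end without returning, return $\mathrm{Stuck}$.

---

The returned model is a partition node on $R_A$. A non-final step with $i\in A$ splits $W_A$ into the projections of $T$, of $W'$, and of the sample-free gap between them. A non-final step with $i\notin A$ removes only a light slab and a gap. Since $W$ was not light, $W'$ is then nonempty and $W_A$ is unchanged.

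Hence $R_A$ is partitioned into at most $2J$ boxes, which include $T_A$ for every kept $T$. We give $T_A$ the model $h_T$ and a weight proportional to $g(T)$. The other boxes become null leaves. Each step discards mass at most $\theta$, and $J\theta<1$, so at least one slab is kept.

### 3.3 Analysis

The first lemma holds for every data set.

**Lemma 8** (returned models fit). *$\mathrm{Learn}(R,\ell)$ executes step 1 at most $d$ times. Every nonempty subfamily $\mathcal F'$ of its output satisfies*
$$\mathrm{err}(g,h_{\mathcal F'})\le2d\tau_\ell .$$
*Moreover, $h_{\mathcal F'}$ has size at most $(4dJ)^{\ell+1}$ and at most $\ell$ partition nodes on each path.*

*Proof.* The output contains no violation, so none of its subfamilies with at most $t$ members exceeds its threshold. A test box of $h_{\mathcal F'}$ involves at most $\min(t,d)$ members. This gives the error bound. The size is at most $S_\ell$, where $S_0=d+1$ and $S_\ell=1+d(1+2JS_{\ell-1})$. Each level adds one partition node to a path.

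It remains to prove termination, which we do by induction on $\ell$. Let $h$ be a model returned by Peel, and let $g'$ be $g$ conditioned on the union of the kept slabs. Then $\|g-g'\|_\square\le J\theta$.

A nonempty test box $C\ne R_A$ of $h$ is a test box of one child. If that child is null, then $g'(C)=h(C)=0$. If it comes from a kept slab $T$, then
$$|g'(C)-h(C)|\le\mathrm{err}(\hat f|T,h_T)\le2d\tau_{\ell-1}+2\theta,$$
by induction or by the test in step 2(b). Therefore
$$\mathrm{err}(g,h)\le2d\tau_{\ell-1}+(J+2)\theta\le\tau_\ell .$$
So every violation has at least two members, and each return to step 1 reduces the number of parts. ∎

From now on we assume that
$$\|\hat f-f\|_\square\le\theta^{r+1}/2. \tag{2}$$
Every box $T$ on which the algorithm conditions has $\hat f(T)\ge\theta^r$. Consequently $f(T)>0$, and
$$\big\|\hat f|T-f|T\big\|_\square\le\frac{2\|\hat f-f\|_\square}{\hat f(T)}\le\theta. \tag{3}$$

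**Lemma 9.** *Let $K$ be a factor of $f|R$, and consider a family none of whose sets crosses $K$. Then the union of the sets in a violation does not cross $K$.*

*Proof.* Otherwise the violation $\mathcal V$ splits into nonempty subfamilies $\mathcal V_1$ inside $K$ and $\mathcal V_2$ outside $K$. A test box of $h_{\mathcal V}$ has the form $C_1\cap C_2$, where $C_j$ is a test box of $h_{\mathcal V_j}$. These two boxes are independent under $f|R$, so (3) gives
$$|g(C_1\cap C_2)-g(C_1)g(C_2)|\le3\theta\le\tau_\ell .$$
By minimality, $|g(C_j)-h_{\mathcal V_j}(C_j)|\le(2|\mathcal V_j|-1)\tau_\ell$. Adding the three errors yields $\mathrm{err}(g,h_{\mathcal V})\le(2|\mathcal V|-1)\tau_\ell$, a contradiction. ∎

**Lemma 10** (merges are safe). *If $K$ is a factor of $f|R$, then no set formed by $\mathrm{Learn}(R,\ell)$ crosses $K$.*

*Proof.* We use induction on $\ell$, and within a call, induction on the number of merges. Singletons do not cross $K$. Merges caused by violations are handled by Lemma 9. It remains to show that a set requested by $\mathrm{Peel}(R,\ell,A)$ does not cross $K$. Replacing $K$ by $K^c$ if needed, assume $A\subseteq K$.

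In step 2(a), $K$ is a factor of $f|T$ by (1). By induction no set returned by $\mathrm{Learn}(T,\ell-1)$ crosses $K$. Those that meet $A$ therefore lie in $K$, and so $A'\subseteq K$.

In step 2(b), suppose $i\notin K$. Then $T_K=W_K$, so $(f|T)_A=(f|W)_A$ by (1). Applying (3) twice, and then Lemma 8, gives
$$\mathrm{err}(\hat f|W,h_T)\le\mathrm{err}(\hat f|T,h_T)+2\theta\le2d\tau_{\ell-1}+2\theta .$$
So the test passes. A merge is thus requested only when $i\in K$. ∎

**Lemma 11** (simple factors are found). *Let $|\Lambda|\le L$. If $K$ is a factor of $f|R$ and $(f|R)_K$ has rank at most $\ell$, then $\mathrm{Learn}(R,\ell)$ covers $K$.*

*Proof.* We use induction on $\ell$. If $\ell=0$, each $\{i\}\subseteq K$ is a factor. By Lemma 9, a violation containing $i$ would consist of $i$ alone. But $\mathrm{err}(g,g_{\{i\}})=0$, so $i$ is not deleted.

Let $\ell\ge1$. The set $K$ is a union of factors whose marginals are $\ell$-lists, so we may assume that $(f|R)_K$ is an $\ell$-list. By Lemma 10, $K$ is a union of parts of the final partition. In the final pass no run of Peel requests a merge. It therefore suffices to show that Peel is not stuck on a part $A\subseteq K$.

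Suppose it is, and consider the box $W$ at the start of a round. It is not good, so it is not light, and $f(W)>0$. By Definition 4 and (1), there is $H\in\Lambda$ that meets $W$ and for which $(f|(W\cap H))_K$ has rank at most $\ell-1$.

Every box $T\subseteq W\cap H$ is good. Indeed, if $T$ is not light, then $K$ is a factor of $f|T$ whose marginal has rank at most $\ell-1$. By induction, $\mathrm{Learn}(T,\ell-1)$ covers $K\supseteq A$.

In particular $H\ne D$. Say that $H$ is a left half-space on coordinate $i$, and consider the step of this round in that direction. The slab $T_{j+1}$ is not good, so it is not contained in $H$. Hence the new remainder, which lies in $\{x_i\ge a_{j+1}\}$, is disjoint from $H$.

Thus in each round some member of $\Lambda$ meets $W$ at the start and misses it at the end. Since $W$ only shrinks, we obtain $L+1$ distinct members of $\Lambda$, a contradiction. ∎

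Lemma 11 assumes nothing about the marginal on $A$, and the half-space $H$ may lie outside $A$. This is why undetected dependencies do no harm.

**Corollary 12.** *Assume (2). If $f$ has rank at most $r$ with $|\Lambda|\le L$, then $\mathcal F=\mathrm{Learn}(D,r)$ covers $[d]$, and $\|f-h_{\mathcal F}\|_\square\le\beta$.*

*Proof.* Apply Lemma 11 with $K=[d]$. By Lemmas 6 and 8,
$$\|\hat f-h_{\mathcal F}\|_\square\le(2d+2)\zeta+2d\tau_r\Gamma=(2d+3)\zeta .$$
Now add (2), using $\theta\le\zeta$. ∎

### 3.4 Putting Everything Together

**Theorem 13.** *Let $f$ be a nested model on $D$ of size at most $s$ and arity at most $k$. Put $r=\lceil(2\log k+1)\ln s\rceil$ and $N=sd/\epsilon$. Given $s,k,\epsilon,\delta$ and*
$$n=\exp\!\big(O(r^4\log^3N)\big)\cdot\log(2/\delta)$$
*samples from $f$, one can compute in time $n^{O(1)}$ a nested histogram $\bar h$ of size $N^{O(r)}$ such that, with probability $1-\delta$,*
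$$\|f-\bar h\|_1\le2\cdot\mathrm{OPT}_s+\epsilon .$$

For constant $\delta$, the time is $\exp(O(\log^7N))$ for binary splits and $\exp(O(\log^{11}N))$ for arbitrary partitions.

*Proof.* By (F1), the stated number of samples ensures (2) with probability $1-\delta$. Let $h$ be the product of the models in $\mathrm{Learn}(D,r)$.

Form the grid generated by the $\gamma$-cells of the one-dimensional marginals of $\hat f$ and by the boxes of $h$. It has at most $M$ intervals per axis. Output the flattening $\bar h$. The grid respects the boxes of $h$, so $\bar h$ is obtained by flattening each leaf. It is a nested histogram of size at most $S(M+1)$.

*Error.* Corollary 12 and Lemmas 5 and 7 give $\|\bar f-\bar h\|_1\le\epsilon/2$. To bound $\|f-\bar f\|_1$, let $f^*$ be any nested histogram of size at most $s$. Call a grid interval *bad* if a box of $f^*$ cuts it.

There are at most $2sd$ bad intervals. None is a point, so each has marginal $f$-mass at most $2\gamma$. Grid boxes with a bad side therefore contribute at most $8sd\gamma=\epsilon/2$ to $\|f-\bar f\|_1$.

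On any other grid box $y$, $f^*$ is a multiple of the uniform distribution. The contribution of $y$ is thus at most twice the $\ell_1$-distance between $f$ and $f^*$ on $y$. Summing, and taking the infimum over $f^*$, gives $\|f-\bar f\|_1\le2\,\mathrm{OPT}_s+\epsilon/2$.

*Time.* Each call to Learn makes $O(d^2J\log n)$ recursive calls, and the depth is $r$. Since $(\log n)^r\le O(r)^r\,n$, there are $n^{O(1)}$ calls. A search for violations examines at most $(d+1)^t$ subfamilies, each with at most $(E+1)^t$ test boxes. The mass of a box under a nested model is computed in one pass over its tree. All these costs are $n^{O(1)}$. ∎

The proof uses the samples only through (2). It therefore tolerates arbitrary corruption of a $\theta^{r+1}/4$ fraction of them.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 5

We adapt the short-term argument by which [EH89] convert a DNF and a CNF into a decision tree.

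Let $\Lambda$ consist of $D$, the half-spaces bounding the boxes of the tree, and their complements. Then $|\Lambda|\le4sd+1$. The box of each child of a partition node is its parent's box intersected with members of $\Lambda$. This property survives conditioning.

Put $q=2\log k+1$ and $\rho=1-1/q\ge2/3$. We show by induction on $\ell$ that a model with this property and at most $\rho^{-\ell}$ leaves has rank at most $\ell$. The lemma follows because $\rho^{-\ell}\ge e^{\ell/q}$. For $\ell=0$ there is a single coordinate.

Let $\ell\ge1$. We show that the model $f$ is an $\ell$-list. Take a box $W$ with $f(W)>0$; we may assume it lies in the root box. In the tree of $f|W$, contract partition nodes with one child and expand the product nodes at the top. This writes $f|W$ as a product of *components*. Each is a leaf, or is rooted at a partition node with at least two children.

If every component has at most $\rho^{-(\ell-1)}$ leaves, take $H=D$. Otherwise, since $\rho\ge1/2$, exactly one component has more. Its root partitions a box $B$, a projection of $W$, into between $2$ and $k$ boxes.

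*Some child has few sides.* For each coordinate $i$ of $B$, choose two points of $B_i$ such that no child's side that is a proper subset of $B_i$ contains both. To do so, pick an omitted point for each proper side, and take the smallest and largest of these. If there is no proper side, choose arbitrarily.

Now select one of the two points at random in each coordinate. A child with $j$ proper sides contains the result with probability at most $2^{-j}$. So some child $B'$ has at most $\log k$ proper sides. Hence
$$B'=B\cap H_1\cap\dots\cap H_p,\qquad 1\le p\le2\log k,$$
where each $H_j\in\Lambda$ cuts $B$.

*Some half-space removes many leaves.* Every other child is disjoint from $B'$, and so from some $H_j$. The child $B'$ is disjoint from $H_1^c$. Therefore one of the at most $q$ half-spaces $H_1,\dots,H_p,H_1^c$, call it $H$, misses children that hold at least a $1/q$ fraction of the component's leaves. Note that $H$ meets $W$.

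If $f(W\cap H)>0$, then $f|(W\cap H)$ is a product of models with at most $\rho^{-(\ell-1)}$ leaves each, and we are done by induction. If $f(W\cap H)=0$, replace $W$ by $W\setminus H$, which removes no mass, and repeat. Each member of $\Lambda$ can be removed only once, so the process ends. ∎

### A.2 Proof of Lemma 6

Let $\eta=\mathrm{err}(g,h)$. We may assume $E\eta<1$, since otherwise the bound is trivial.

Replace each non-null leaf of $h$ by a partition node whose children are its $\zeta$-cells. The new tree defines the same distribution. It has at most $E$ nodes, at most $r+1$ partition nodes on each path, and all its boxes $C_v$ are events of $h$.

Let $g'$ be $g$ conditioned on reaching no child of weight zero. The total variation distance between $g$ and $g'$ is at most $E\eta$. Hence $\mathrm{err}(g',h)\le(E+1)\eta$.

*Seeds.* For each partition node $u$, divide $[0,1)$ into intervals $I_v$, one for each child $v$, with length equal to the weight of $v$. Given a point $x$ that reaches no child of weight zero, draw independent seeds $U_u$ as follows.

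- If $x$ reaches the child $v$ of $u$, then $U_u$ is uniform on $I_v$.
- If $x$ does not reach $u$, then $U_u$ is uniform on $[0,1)$.

By induction from the root, $x$ reaches a node exactly when the seeds on its path lie in the corresponding intervals.

If $x\sim h$, the seeds are independent and uniform. To see this, generate $x$ from independent uniform seeds, top down, drawing each coordinate from its leaf conditioned on the selected cell. The conditional law of the seeds given $x$ is then the one above.

Let $Z$ consist of the first $b$ binary digits of every seed. It has at most $Eb$ bits.

*The seeds are almost $t$-wise uniform under $g'$.* For any function $\chi$ bounded by $1$,
$$\mathbb E[\chi(U_u)\mid x]=a_u\big(1-\mathbf 1_{C_u}(x)\big)+\sum_{v\text{ child of }u}a_v\mathbf 1_{C_v}(x),$$
where all coefficients lie in $[-1,1]$. A parity of at most $t$ bits of $Z$ involves at most $t$ seeds. Its conditional expectation given $x$ is therefore a combination of indicators of test boxes, with total absolute weight at most $(2E)^t$.

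Its mean is zero under $h$, so its bias under $g'$ is at most $(2E)^t(E+1)\eta$. By (F3), the law of $Z$ under $g'$ is within total variation distance
$$\eta'=(2E^2b)^t(E+1)\eta$$
of a $t$-wise uniform distribution.

*Boxes are sandwiched by DNFs.* Fix a box $C$. A point as above reaches one cell for each coordinate. Let $O_1$ be the event that one of these cells is disjoint from the corresponding side of $C$. Let $O_2$ be the event that one of them is not contained in that side. Then
$$O_1\subseteq\{x\notin C\}\subseteq O_2 .$$
At each original leaf, $C$ cuts at most two cells, and neither is a point. Hence $O_2\setminus O_1$ has probability at most $2d\zeta$ under $h$.

Each $O_j$ is an OR of at most $E$ terms. Each term is an AND of at most $r+1$ conditions $U_u\in I_v$. Round these intervals to multiples of $2^{-b}$, inward for $O_1$ and outward for $O_2$. This preserves the two inclusions, and changes each probability under $h$ by at most $2E2^{-b}\le\zeta$.

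A rounded interval is a union of at most $2b$ dyadic intervals. The rounded events are therefore DNFs in $Z$ with at most $E(2b)^{r+1}$ terms. By (F2), their probabilities under $g'$ and $h$ differ by at most $\zeta+\eta'$. It follows that
$$|g'(C)-h(C)|\le(2d+2)\zeta+\eta' .$$
The lemma follows since $E\eta+\eta'\le\Gamma\eta$. ∎

### A.3 Proof of Lemma 7

Refine the grid so that it respects every box of both trees. It now has at most $M+4S$ intervals per axis. Refinement cannot decrease the distance between flattenings, so it suffices to bound $\sum_y|f(y)-h(y)|$ over the new grid boxes $y$.

In both trees, replace each non-null leaf by a partition node over its grid intervals. Replace each null leaf by a product of such nodes, with equal weights. Each tree now has at most $p=2dS(M+4S)$ children of partition nodes. With $v$ ranging over these children and $w_v$ denoting their weights,
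$$f(y)=\prod_{v:\,y\subseteq C_v}w_v ,$$
and likewise for $h$.

Define $\tilde f$ and $\tilde h$ by replacing each $w_v$ with $\max(w_v,\beta)$. Then $\tilde f\ge f$ and $\tilde h\ge h$. By induction on the tree, their total masses $Z_f$ and $Z_h$ are at most $e^{p\beta}$.

Each of $\ln\tilde f$ and $\ln\tilde h$ is a combination of at most $p$ box indicators, with coefficients at most $\ln(1/\beta)$ in absolute value. Therefore
$$\sum_y\big(f(y)-h(y)\big)\ln\frac{\tilde f(y)}{\tilde h(y)}\le2p\beta\ln\frac1\beta .$$
On the other hand, the left side is at least
$$\sum_y f(y)\ln\frac{f(y)}{\tilde h(y)}+\sum_y h(y)\ln\frac{h(y)}{\tilde f(y)}\ \ge\ \mathrm{KL}\big(f\,\big\|\,\tilde h/Z_h\big)-\ln Z_h-\ln Z_f .$$
So $\mathrm{KL}(f\,\|\,\tilde h/Z_h)\le2p\beta\ln(e/\beta)$.

Since $\tilde h/Z_h\ge h/Z_h$, the $\ell_1$-distance between $\tilde h/Z_h$ and $h$ on the grid is at most $2(1-1/Z_h)\le2p\beta$. Now use Pinsker's inequality, together with $p\beta\le1$ and $\ln(e/\beta)\le2\beta^{-1/2}$:
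$$\sum_y|f(y)-h(y)|\le4\sqrt{p\beta\ln(e/\beta)}\le8\sqrt{dS(M+4S)}\;\beta^{1/4}=\frac\epsilon2 .\qquad∎$$

## Appendix B: Lower Bounds

The arguments here are standard [BFJ+94, KMR+94]. A statistical query with tolerance $\tau$ returns the mean of a function $\phi:\{0,1\}^d\to[-1,1]$ to within $\tau$.

For nonempty $Y\subseteq[d]$, let
$$f_Y(x)=2^{-d}\Big(1+\tfrac12(-1)^{\sum_{i\in Y}x_i}\Big).$$
Distinct distributions of this form are at $\ell_1$-distance $1/2$.

Consider any $P$ of them, and answer every query with its mean under the uniform distribution. By Parseval's identity, each answer is invalid for at most $1/(4\tau^2)$ of the $P$ distributions. The final hypothesis is at distance less than $1/4$ from at most one of them. Hence learning to error less than $1/4$ with probability $2/3$ requires at least $4\tau^2(2P/3-1)$ queries.

It remains to count the distributions $f_Y$ in each class.

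- **Nested histograms.** If $|Y|=\lfloor\log d\rfloor$, splitting on the coordinates of $Y$ gives size $O(d^2)$ and arity $2$. Thus $P=d^{\Omega(\log d)}$.
- **Shared subtrees.** Read the coordinates in order and remember the parity so far. Every $f_Y$ then needs $O(d)$ nodes, so $P=2^d-1$.
- **Disjoint supports.** The uniform distribution on strings of a given parity is a mixture of two products of such distributions on the two halves, and these two products have disjoint supports. Recursing represents every $f_Y$ by a tree with $O(d^2)$ nodes, so again $P=2^d-1$.

This proves Proposition 2. ∎
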